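\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage[lined,ruled,vlined,boxed]{algorithm2e}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ce}{\mathcal{C}_e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks[3]

\begin{document}
\title{Nonconvex Partial Consensus Is Local: Approximate KKT Points at Every Agent in Polylogarithmically Many Rounds}
\author{Claude}
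\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far information must travel before every one of $N$ agents holds an approximate KKT point of a nonconvex composite problem with convex edge constraints.
The local objectives are nonsmooth and weakly convex with bounded domains, and no rank condition or constraint qualification is imposed.
We show that first-order methods with polynomially many queries, including perturbed ADMM, need $\Omega(N)$ iterations for this task.
The problem itself is nevertheless local.
On every network, $\mathcal{O}(\epsilon^{-2}\log^4(N/\epsilon))$ communication rounds give stationarity error $\epsilon$ at each agent, violation $\epsilon$ on each edge, and multiplier copies that agree to relative accuracy $\epsilon^2$.
On networks of bounded treewidth, a deterministic method achieves exact agreement in $\mathcal{O}(\epsilon^{-1}\log(N/\epsilon))$ rounds.
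For $N\ge\epsilon^{-2}$ this is optimal, even for linear programs on trees.
Both algorithms minimize globally over neighborhoods and use messages of unrestricted size.
\end{abstract}

\section{Introduction}

Decentralized optimization suits large systems because each agent talks only to its neighbors.
It scales only if the number of these exchanges stays small as the system grows.
Zhou et al.\ \cite{zhou} recently introduced the Perturbed Proximal Gradient ADMM (PPG-ADMM), which needs neither a smooth last block nor a range condition on the constraint matrices.
They used it to obtain a fully decentralized method and named large-scale networks as the next target.

We consider their partial consensus problem, which goes back to \cite{koppel,hajinezhad}:
\begin{equation}\label{P}
\begin{aligned}
\min_{\bx}\ &\sum_{i\in\V}f_i(x_i),\\
s.t.\ &r_e(\bx):=A_{ij}x_i+A_{ji}x_j\in\Ce,\quad e=\{i,j\}\in\mathcal{E}.
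\end{aligned}
\end{equation}
Here $\mathcal{G}=(\V,\mathcal{E})$ is a connected graph with $N\ge2$ agents, each $\Ce$ is closed and convex, and $f_i=f_i^0+f_i^1$ is the sum of a smooth term and a nonsmooth weakly convex term.
A usable solution should make \emph{each} agent nearly stationary and \emph{each} edge nearly feasible.
Existing theory offers two routes to such a guarantee:
\begin{enumerate}
\item[R1:] Bound the residual of the whole network. The iteration count then grows with the total initial gap, which is of order $N$. Normalizing by $N$ controls only the average agent.
\item[R2:] Show that distant data have little influence on a solution. This uses linear independence of the constraints (LICQ) and strong second-order sufficiency (SSOSC), and it holds near that solution \cite{shin,na}.
\end{enumerate}
The second route restores the kind of rank condition that \cite{zhou} set out to remove.
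Without it, exact solutions can depend on arbitrarily distant data, and even approximate solutions can require multipliers of order $\sqrt N$ (Remark~\ref{rem:mult}).

\begin{table*}[t]
\renewcommand\arraystretch{1.15}
\centering
\caption{Guarantees That Hold at Every Agent.}\label{tab}
\begin{tabular}{c|c|c|c}
\toprule
Reference & Problem or guarantee & Networks & Rounds\\
\midrule
\cite{zhou} & perturbed KKT point, fixed perturbation & bounded degree & $\mathcal{O}(N\epsilon^{-2})$\\
\cite{shin} & sensitivity near a solution with LICQ and SSOSC & all & (decay with distance)\\
\cite{balliu} & local optimum, finite labels, bounded couplings & bounded degree & $\mathcal{O}(\log^6N)$\\
\hline
Theorem \ref{thm:gen} & KKT point of \eqref{P}, relative agreement $\epsilon^2$ & all & $\mathcal{O}(\epsilon^{-2}\log^4(N/\epsilon))$\\
Corollary \ref{cor:growth} & KKT point of \eqref{P}, exact agreement & growth exponent $\nu$ & $\mathcal{O}(\epsilon^{-\nu-2}\log^{\nu+5}(N/\epsilon))$\\
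Theorem \ref{thm:tw} & KKT point of \eqref{P}, exact agreement & bounded treewidth & $\mathcal{O}(\epsilon^{-1}\log(N/\epsilon))$\\
\hline
Theorem \ref{thm:low} & any algorithm, linear programs & trees & $\Omega(\epsilon^{-1}\log N)$\\
Theorem \ref{thm:fo} & polynomially many first-order queries & paths & $\Omega(N)$ query rounds\\
\bottomrule
\end{tabular}
\end{table*}

We show that approximate KKT points are local without any such regularity.
The contributions, listed in TABLE \ref{tab}, are the following.

\textbf{Locality on Every Network}.
A number of rounds polylogarithmic in $N$ suffices, whatever the degrees, the spectral gap and the ranks of the matrices.
The method combines an exponential penalty with a tightening of each constraint in proportion to the motion of its endpoints.
The tightening pays for cutting the network even where the multipliers are huge.

\textbf{The Optimal Round Complexity for Bounded Treewidth}.
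For trees, and for graphs of any fixed treewidth, the complexity is $\Theta(\epsilon^{-1}\log N)$ when $N\ge\epsilon^{-2}$.
Nonconvexity therefore costs only a constant factor in rounds.
The method discounts the objectives and the constraint matrices by the same spatial weights, which cancel in the stationarity conditions.

\textbf{Limits of First-Order Methods}.
PPG-ADMM needs $\Omega(N)$ iterations for every choice of its parameters.
Any first-order method that avoids this must make exponentially many queries in the local dimension.
Without a bound on the domains, every algorithm needs $\Omega(\sqrt N)$ rounds to reach exact agreement.

These results concern communication, and the neighborhood subproblems can be hard to solve.
On general networks we also obtain only relative agreement of the multiplier copies, and a gap between $\epsilon^{-1}$ and $\epsilon^{-2}$ remains.

\subsection*{Related Work}
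Dual perturbation is analyzed in \cite{hajinezhad,zhou}.
Penalty methods reach an $\epsilon$-KKT point in about $\epsilon^{-3}$ first-order steps in general \cite{kong} and $\epsilon^{-5/2}$ steps under Slater's condition \cite{lin}.
All these bounds follow R1.
Route R2 underlies overlapping Schwarz methods \cite{shin,na} and locality results for strongly convex network flows \cite{rebeschini}.
Packing and covering programs admit local approximation of the total objective \cite{kuhn}.

The closest result is that of Balliu et al.\ \cite{balliu}, who compute local optima of potentials on finite label sets in polylogarithmically many rounds.
They repeatedly apply the random clustering of \cite{mpx}, re-optimize inside the clusters, and raise the gain demanded per change from phase to phase.
Algorithm 1 takes this outline from them.
Their bound is polynomial in the ratio of the largest to the smallest relevant improvement.
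For a penalized form of \eqref{P} this ratio is polynomial in $N$, because the multipliers are, so hard constraints need a different argument.
To our knowledge, no bound polylogarithmic in $N$ was known for \eqref{P} without regularity.

Several other ingredients have precedents.
Accumulating regularization centers is due to \cite{allenzhu}, exponential penalties are classical \cite{tseng}, and primal regularization weighted by dual variables appears in \cite{sherman}.
Exponential spatial weights are a standard tool in decay estimates \cite{combes}.
Theorem \ref{thm:fo} uses a chain of hidden directions in the manner of \cite{carmon}.

\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $d(i,j)$ for the hop distance in $\mathcal{G}$.
Diameters of sets of agents are measured with $d$.
The projection onto a closed convex set $\mathcal{C}$ is $\Pi_{\mathcal{C}}$, and its normal cone is $\mathcal{N}_{\mathcal{C}}$.
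In a sum over $e\ni i$, the other endpoint of $e$ is $j$.
We put $t_+=\max\{t,0\}$, $X_i=\mathrm{dom}f_i$ and $\mathrm{prox}_f^\tau(v)=\arg\min_x\{f(x)+\frac\tau2\|x-v\|^2\}$.

\section{Preliminaries}

\begin{definition}
(Weak Convexity): A function $f$ is $L$-weakly convex if $f+\frac L2\|\cdot\|^2$ is convex.
\end{definition}
For $L=1$, points $x$ and $y=x+u$ in $\mathrm{dom}f$, $\theta\in[0,1]$ and $g\in\partial f(x)$, this gives
\begin{align}
f(x+\theta u)&\le(1-\theta)f(x)+\theta f(y)+\tfrac{\theta(1-\theta)}2\|u\|^2,\label{wc1}\\
f(y)&\ge f(x)+\langle g,u\rangle-\tfrac12\|u\|^2.\label{wc2}
\end{align}
The subdifferential sum rule holds for $f$ plus a finite convex function.

\begin{definition}\label{def:kkt}
(KKT Point at Every Agent): Let $z_e\in\Ce$ and $\lambda_e\in\mathcal{N}_{\Ce}(z_e)$ for all $e$.
The triple $(\bx,\bz,\bm\lambda)$ is an $(\epsilon_1,\epsilon_2,\kappa)$-KKT point if there are copies $\lambda_{e,i}$ such that, for all $i$ and all $e\ni i$,
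\begin{subequations}
\begin{align}
&\dist\Big(0,\partial f_i(x_i)+\sum_{e\ni i}A_{ij}^\top\lambda_{e,i}\Big)\le\epsilon_1,\label{k1}\\
&\|r_e(\bx)-z_e\|\le\epsilon_2,\label{k2}\\
&\|\lambda_{e,i}-\lambda_e\|\le\kappa\|\lambda_e\|.\label{k3}
\end{align}
\end{subequations}
An $(\epsilon,\epsilon,0)$-KKT point is called a uniform $\epsilon$-KKT point.
\end{definition}
A uniform $\epsilon$-KKT point satisfies the $\epsilon$-KKT conditions of \cite{zhou} block by block, up to the sign convention.

\begin{definition}
(Rounds \cite{linial}): Initially agent $i$ knows $f_i$, the data of its edges, $N$, the tolerances and the constants of the problem class.
In one round it sends an arbitrary message to each neighbor and computes without restriction.
At the end it outputs $x_i$ and the variables of its edges.
\end{definition}
Consider a sum of agent terms and edge terms.
Minimizing it over a set of agents, with the others fixed, splits over the connected components of that set.
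This takes $\mathcal{O}(R)$ rounds if the components have diameter at most $R$.
The next two lemmas supply such sets.

\begin{lemma}\cite{mpx}\label{lem:mpx}
Let $\xi_v$, $v\in\V$, be independent exponential variables with rate $\eta$.
Call the maximizer of $\xi_v-d(v,i)$ the leader of $i$, and let $m_i$ be its lead over the second largest value.
Then $\Pr(m_i\le t)\le\eta t$.
For adjacent $i,j$ we have $|m_i-m_j|\le2$, and they have the same leader if $m_i>2$.
\end{lemma}
\begin{IEEEproof}
Given the other variables, $v$ leads when $\xi_v$ exceeds some number $b$, and it leads by more than $t$ when $\xi_v>b+t$.
We have $\Pr(\xi_v>b+t)\ge e^{-\eta t}\Pr(\xi_v>b)$.
Averaging and summing over $v$ gives $\Pr(m_i>t)\ge e^{-\eta t}$.
The other claims hold because each value $\xi_v-d(v,\cdot)$ changes by at most $1$ along an edge.
\end{IEEEproof}

\begin{lemma}\label{lem:tw}
For every bound on the treewidth there is a constant $\omega$ with the following property.
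For each integer $R\ge1$ there is $S\subseteq\V$ such that all components of $\V\setminus S$ and of $S^R=\{i:d(i,S)\le R\}$ have diameter at most $\omega R$.
\end{lemma}
\begin{IEEEproof}
Graphs of bounded treewidth have Assouad--Nagata dimension at most one \cite[Theorem 1.7]{liu}, \cite{distel}.
That is, for some constant $C$ and every $\rho>0$, two families of sets of diameter at most $C\rho$ cover $\V$, and distinct sets of the same family are more than $\rho$ apart.
Take $\rho=3R$ and let $S$ be the union of the first family.
A component of $S^R$ lies within distance $R$ of one set of this family.
A component of $\V\setminus S$ lies in one set of the second family.
Thus $\omega=3C+2$ works.
\end{IEEEproof}

\section{Algorithm Development}

\begin{assumption}[Feasibility]\label{as1}
Problem \eqref{P} has a feasible point $\bar\bx$ with $f_i(\bar x_i)-\inf f_i\le\delta$ for all $i$.
The agents need not know $\bar\bx$.
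\end{assumption}
\begin{assumption}\label{as2}
Each $f_i$ is closed and $L$-weakly convex, $X_i$ has diameter at most $D$, and $\|A_{ij}\|\le1$.
\end{assumption}

Subtract $\inf f_i$ from $f_i$, divide the variables by $D$, and divide the objectives by $2\delta+LD^2$.
We may then take $D=L=1$ and $\delta=1/2$, as we do in this section and the next.
A tolerance $\epsilon$ in the original units becomes $\epsilon_1=\epsilon D/(2\delta+LD^2)$ and $\epsilon_2=\epsilon/D$.
We assume $\epsilon_1,\epsilon_2\in(0,1]$.
All minima below are attained, since the $f_i$ are closed with bounded domains.

\begin{lemma}\label{lem:init}
In $\mathcal{O}(\epsilon_2^{-1}\log N)$ rounds the agents can deterministically find $\bx^0$ with $f_i(x_i^0)\le1$ and $\dist(r_e(\bx^0),\Ce)\le\epsilon_2/2$ for all $i$ and $e$.
\end{lemma}
\begin{IEEEproof}
Put $\alpha=\epsilon_2/16$ and $k_i(v)=(e^{-\alpha d(i,v)}-\frac1{2N})_+$.
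Let $Z_i=\sum_vk_i(v)\ge1/2$ and $\pi_i=k_i/Z_i$.
For adjacent $i,j$,
\[
\sum_v|k_i(v)-k_j(v)|\le2\alpha\sum_ve^{-\alpha d(i,v)}\le4\alpha Z_i,
\]
so $\sum_v|\pi_i(v)-\pi_j(v)|\le8\alpha$.
Each agent $v$ finds a point $\by^v$ that is feasible on its ball of radius $\alpha^{-1}\ln(2N)+1$ and has $f_i(y_i^v)\le1/2$ there.
Such a point exists by Assumption \ref{as1}.
Set $x_i^0=\sum_v\pi_i(v)y_i^v$.
Jensen's inequality for $f_i+\frac12\|\cdot\|^2$ gives $f_i(x_i^0)\le1$.
Moreover, $r_e(\bx^0)$ is within $8\alpha$ of $\sum_v\pi_i(v)r_e(\by^v)\in\Ce$.
\end{IEEEproof}

Translate each $\Ce$ by at most $\epsilon_2/2$ so that $\bx^0$ is feasible, and move the origin to $\bx^0$.
Normal cones are unaffected by translation.
At the price of halving $\epsilon_2$ and $\kappa$, we may therefore assume
\begin{equation}\label{normal}
0\in\Ce,\quad f_i\ge0,\quad f_i(0)\le1,\quad\|x_i\|\le1\ \text{on }X_i.
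\end{equation}
Applying \eqref{wc2} with $y=0$ then yields, for every vector $p$,
\begin{equation}\label{test}
\dist(0,\partial f_i(x_i)+p)\le1\ \Longrightarrow\ \langle p,x_i\rangle\le3.
\end{equation}

\subsection{General Networks}
Let $0<\kappa\le\epsilon_1\epsilon_2$, and set
\begin{equation}\label{par}
\begin{gathered}
s=\frac{\epsilon_2}{8\ln(2N)},\quad\gamma=\frac{\kappa s}{50\epsilon_2},\quad\sigma=\frac{\gamma s}5,\\
K=\Big\lceil\log_2\frac{16N^2}{\epsilon_1\sigma}\Big\rceil,\ \ a=\frac{\epsilon_1}{4K},\ \ c=\frac\gamma K,\ \ \eta=\frac c{1000}.
\end{gathered}
\end{equation}
These choices imply $\gamma\le\epsilon_1s/50$, $a\le1/4$ and $c\le as/10$.
Write $q_e(\by)=\dist(r_e(\by),\Ce)$ and $\ell_e(\bu)=\|A_{ij}u_i\|+\|A_{ji}u_j\|$.
Given iterates $\bx^0,\dots,\bx^{k-1}$, define
\begin{align*}
Q_e^k(\by)&=\sqrt{s^2+q_e(\by)^2}-s+c\sum_{t<k}\ell_e(\by-\bx^t),\\
W_e^k(\by)&=N^{-1}\exp\big(Q_e^k(\by)/s\big),\\
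\Phi_k(\by)&=\sum_i\Big[f_i(y_i)+a\sum_{t<k}\|y_i-x_i^t\|\Big]+\sum_eW_e^k(\by).
\end{align*}
The function $Q_e^k$ is convex, so $W_e^k$ is log-convex.
Its last term is the tightening of the constraint.

After $K$ phases, with $r_e$, $q_e$ and $W_e=W_e^K$ evaluated at $\bx^K$, the agents form
\begin{equation}\label{mult}
z_e=\Pi_{\Ce}(r_e),\quad g_e=\frac{r_e-z_e}{\sqrt{s^2+q_e^2}},\quad\lambda_e=\frac{W_e}sg_e.
\end{equation}
Agent $i$ then takes a minimizer $h_i$, over $\|h\|\le\sigma$, of
\begin{align}
M_i(h)={}&f_i(x_i^K+h)+\tfrac{\epsilon_1}2\|h\|\notag\\
&+\sum_{e\ni i}\Big[\langle\lambda_e,A_{ij}h\rangle+\tfrac{2\gamma W_e}s\|A_{ij}h\|\Big].\label{model}
\end{align}

\begin{algorithm}[t]
\DontPrintSemicolon
Set $\bx^0=\mathbf{0}$ and the parameters \eqref{par}.\;
\For{$k=1,\dots,K$}{
Draw fresh variables $\xi_v$ as in Lemma \ref{lem:mpx}.\;
Let $\bx^k$ minimize $\Phi_k(\by)$ subject to $y_i=x_i^{k-1}$ whenever $m_i\le2$.\;}
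Compute $\bz,\bm\lambda$ by \eqref{mult} and $\hat x_i=x_i^K+h_i$ by \eqref{model}.\;
\textbf{return} $(\hat\bx,\bz,\bm\lambda)$.
\caption{Tightened penalty method}
\end{algorithm}

\begin{remark}
Joining two solutions across an edge costs an amount proportional to the multiplier of that edge.
Because the tightening sits inside the exponential, the price of moving the endpoints is proportional to the multiplier as well.
Its size then cancels from the analysis.
\end{remark}

\subsection{Networks of Bounded Treewidth}
Here the graph, but not the problem data, is known in advance.
Set
\begin{equation}\label{par2}
\begin{gathered}
\alpha=\frac{\epsilon_2}5,\quad\beta=\frac{\alpha^2}{3N},\quad\tau=\frac{2N}\beta,\quad\zeta=\frac{\epsilon_1^2}{4\tau},\\
R=\Big\lceil\frac1\alpha\ln\frac{2N\tau}\zeta\Big\rceil,\quad\zeta_0=\frac\zeta4e^{-\alpha R}.
\end{gathered}
\end{equation}
Take $S$ from Lemma \ref{lem:tw}.
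Define the weights $w_i=\exp(-\alpha\min\{d(i,S),R\})$ and $w_e=\max\{w_i,w_j\}$, and put
\begin{align*}
\tilde r_e(\bx)&=(w_iA_{ij}x_i+w_jA_{ji}x_j)/w_e,\\
P_e(v)&=\tfrac1{2\beta}\big(\dist(v,\Ce)-2\alpha\big)_+^2,\\
\Psi(\bx)&=\sum_iw_if_i(x_i)+\sum_ew_eP_e(\tilde r_e(\bx)).
\end{align*}
The function $2\beta P_e$ is the squared distance to a convex set, so $\nabla P_e$ is $1/\beta$-Lipschitz.

\begin{algorithm}[t]
\DontPrintSemicolon
Let $\bx'$ minimize $\Psi$ up to error $\zeta_0$, with $x_i'=0$ for $i\notin S^R$.\;
Let $\bx$ minimize $\Psi$ up to error $\zeta_0$, with $x_i=x_i'$ for $i\in S$.\;
Set $z_e=\Pi_{\Ce}(\tilde r_e(\bx))$ and $\lambda_e=\nabla P_e(\tilde r_e(\bx))$.\;
Set $p_i=\sum_{e\ni i}A_{ij}^\top\lambda_e$ and $\hat x_i=\mathrm{prox}_{f_i}^\tau(x_i-p_i/\tau)$.\;
\textbf{return} $(\hat\bx,\bz,\bm\lambda)$.
\caption{Discounted penalty method}
\end{algorithm}

\begin{remark}
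PPG-ADMM discounts the multiplier over time, whereas Algorithm 2 discounts over distance.
The partial gradient of the coupling term of $\Psi$ is $w_ip_i$, so $w_i$ divides out of the stationarity condition.
Discounting the terms without also changing the matrices would leave an error of order $\alpha\|\lambda_e\|$.
\end{remark}

\section{Convergence Analysis}
We first analyze Algorithm 1 through the gap $\Gamma_k=\Phi_k(\bx^k)-\min\Phi_k$.
The plan is to bound the distance to a global minimizer, show that one phase halves the gap, and convert a very small gap into a guarantee at every agent.

We have $\Phi_k\ge\Phi_{k-1}\ge0$, and $\Phi_k=\Phi_{k-1}$ at $\bx^{k-1}$.
Hence
\begin{equation}\label{mono}
\Phi_k(\bx^k)\le\Phi_{k-1}(\bx^{k-1})\le\dots\le\Phi_0(\mathbf{0})\le2N.
\end{equation}
In the next two propositions, fix $k\ge1$ and the outcomes of the earlier phases.
Write $\bx=\bx^{k-1}$, $\Gamma=\Gamma_{k-1}$ and $W_e=W_e^k$.
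Let $\by=\bx+\bu$ be a global minimizer of $\Phi_k$.
Note that $\|u_i\|\le1$ and $\ell_e(\bu)\le2$.

\begin{proposition}\label{prop:stab}
We have $\Phi_k(\bx)-\Phi_k(\by)\le\Gamma$, $\sum_i\|u_i\|\le\Gamma/a$, and
\begin{equation}\label{stab}
\sum_e\big(W_e(\bx)+W_e(\by)\big)\ell_e(\bu)\le7s\Gamma/c.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The numbers $\Phi_k(\bx)-\Phi_k(\by)$ and $\Phi_k(\by)-\Phi_{k-1}(\by)$ are nonnegative.
Their sum is $\Phi_{k-1}(\bx)-\Phi_{k-1}(\by)\le\Gamma$.
The second number equals
\[
a\sum_i\|u_i\|+\sum_eW_e(\by)\big(1-e^{-c\ell_e(\bu)/s}\big).
\]
This proves the first two claims.
Since $1-e^{-t}\ge t/2$ on $[0,1]$, it also gives
\begin{equation}\label{stab1}
\sum_eW_e(\by)\ell_e(\bu)\le2s\Gamma/c.
\end{equation}

It remains to compare $W_e(\bx)$ with $W_e(\by)$.
Let $J_e=(\sqrt{W_e(\bx)}-\sqrt{W_e(\by)})^2$.
By log-convexity, the value of $W_e$ at the midpoint of $\bx$ and $\by$ is at most $\frac12(W_e(\bx)+W_e(\by)-J_e)$.
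The optimality of $\by$ and \eqref{wc1} then give
\[
\Phi_k(\by)\le\frac{\Phi_k(\bx)+\Phi_k(\by)}2+\frac18\sum_i\|u_i\|^2-\frac12\sum_eJ_e.
\]
Thus $\sum_eJ_e\le\Gamma+\Gamma/(4a)\le\Gamma/(2a)$.
Since $W_e(\bx)\le2W_e(\by)+2J_e$, the left side of \eqref{stab} is at most $6s\Gamma/c+2\Gamma/a$ by \eqref{stab1}.
The claim follows from $c\le as/10$.
\end{IEEEproof}

\begin{proposition}\label{prop:half}
The expectation over phase $k$ satisfies $\E\,\Gamma_k\le\Gamma/2$.
\end{proposition}
\begin{IEEEproof}
(i) \textbf{A Random Cutoff}.
Let $\varphi_i=\min\{1,\frac s8(m_i-2)_+\}$ and $p=10\eta/s$, so that $p\le a/1000$.
Lemma \ref{lem:mpx} gives $\Pr(\varphi_i<1)\le\eta(2+8/s)\le p$.
For adjacent $i,j$ it also gives $|\varphi_i-\varphi_j|\le s/4$, and therefore $\E|\varphi_i-\varphi_j|\le2p\cdot s/4=5\eta$.

Set $\theta_i=(1-p)\varphi_i/\E\varphi_i$.
The factors $(1-p)/\E\varphi_i$ lie in $[1-p,1]$ and change by at most $5\eta/(1-p)\le10\eta$ along an edge.
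Hence $\theta_i\in[0,1]$ and, for adjacent $i,j$,
\begin{equation}\label{theta}
\E\theta_i=1-p,\quad|\theta_i-\theta_j|\le\tfrac s2,\quad\E|\theta_i-\theta_j|\le15\eta.
\end{equation}
Define $\by'$ by $y_i'=x_i+\theta_iu_i$.
Since $\theta_i=0$ when $m_i\le2$, this point is admissible in phase $k$.
Thus $\Gamma_k\le\Phi_k(\by')-\Phi_k(\by)$.

(ii) \textbf{The Edge Terms}.
On $e=\{i,j\}$, the point $\by'$ differs from $\bx+\theta_i\bu$ only by $(\theta_j-\theta_i)u_j$ in block $j$.
A change $h$ in that block changes $Q_e^k$ by at most $(1+\gamma)\|A_{ji}h\|$.
So $Q_e^k/s$ changes by at most $2|\theta_i-\theta_j|\|A_{ji}u_j\|/s\le1$.
Using the convexity of $W_e$ and $e^t\le1+2t$ on $[0,1]$, we obtain
\begin{align*}
W_e(\by')\le{}&(1-\theta_i)W_e(\bx)+\theta_iW_e(\by)\\
&+\tfrac4s|\theta_i-\theta_j|\big(W_e(\bx)+W_e(\by)\big)\ell_e(\bu).
\end{align*}

(iii) \textbf{Summation}.
The agent terms of $\Phi_k$ are $1$-weakly convex, so \eqref{wc1} applies to them, and $\E[\theta_i(1-\theta_i)]\le p$.
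All $\theta_i$ have the same mean, so the convex combinations add up to $p\Phi_k(\bx)+(1-p)\Phi_k(\by)$ in expectation.
By \eqref{theta} and Proposition \ref{prop:stab},
\[
\E\,\Gamma_k\le p\Gamma+\frac{p\Gamma}{2a}+\frac{60\eta}s\cdot\frac{7s\Gamma}c\le(0.001+0.42)\Gamma.
\]
This completes the proof.
\end{IEEEproof}

\begin{proposition}\label{prop:out}
If $\Gamma_K<\epsilon_1\sigma/4$, then Algorithm 1 returns an $(\epsilon_1,\epsilon_2,\kappa)$-KKT point with $\sum_e\|\lambda_e\|\le2N/s$.
\end{proposition}
\begin{IEEEproof}
We use the notation of \eqref{mult}, from which $\lambda_e\in\mathcal{N}_{\Ce}(z_e)$.
By \eqref{mono}, $\sum_eW_e\le2N$.
This proves the bound on the multipliers.
It also gives $q_e\le s+s\ln(2N^2)\le3\epsilon_2/8$.
The steps $h_i$ change $r_e$ by at most $2\sigma$, so \eqref{k2} holds.

Next move only $x_i^K$, by a vector $h$ with $\|h\|\le\sigma$, and put $v=A_{ij}h$.
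We have $\dist(r_e+v,\Ce)\le\|r_e+v-z_e\|$.
By the concavity of the square root, $Q_e^K/s$ increases by at most
\[
t=\frac1s\Big(\langle g_e,v\rangle+\frac{\|v\|^2}{2s}+\gamma\|v\|\Big),\quad|t|\le\frac{2\|v\|}s\le1.
\]
Since $e^t-1\le t+t^2$ and $\|v\|\le\gamma s/5$, the term $W_e^K$ increases by at most $\langle\lambda_e,v\rangle+2\gamma W_e\|v\|/s$.
The regularization of agent $i$ increases by at most $aK\|h\|=\epsilon_1\|h\|/4$.
Hence $\Phi_K$ increases by at most
\[
M_i(h)-M_i(0)-\epsilon_1\|h\|/4.
\]
It cannot decrease by more than $\Gamma_K$.
Taking $h=h_i$ gives $\|h_i\|\le4\Gamma_K/\epsilon_1<\sigma$.

Thus $0\in\partial M_i(h_i)$, which means that
\[
\dist\Big(0,\partial f_i(\hat x_i)+\sum_{e\ni i}A_{ij}^\top(\lambda_e+\mu_{e,i})\Big)\le\frac{\epsilon_1}2
\]
for some vectors with $\|\mu_{e,i}\|\le2\gamma W_e/s$.
If $q_e\ge s$, then $\|g_e\|\ge1/\sqrt2$ and $\|\mu_{e,i}\|\le3\gamma\|\lambda_e\|\le\kappa\|\lambda_e\|$.
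For these edges take $\lambda_{e,i}=\lambda_e+\mu_{e,i}$.
If $q_e<s$, then $Q_e^K\le(\sqrt2-1)s+2\gamma\le s/2$, and so
\begin{equation}\label{cold}
s\|\lambda_e\|\le W_e\le2/N.
\end{equation}
For these edges take $\lambda_{e,i}=\lambda_e$.
The discarded vectors $\mu_{e,i}$ have total norm at most $4\gamma/s\le\epsilon_1/2$.
This proves \eqref{k1} and \eqref{k3}.
\end{IEEEproof}

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $0<\kappa\le\epsilon_1\epsilon_2$.
On every network, with probability at least $1-1/N$, Algorithm 1 returns an $(\epsilon_1,\epsilon_2,\kappa)$-KKT point within
\[
\mathcal{O}\big(\kappa^{-1}\log^4(N/\kappa)\big)
\]
rounds, and $\sum_e\|\lambda_e\|=\mathcal{O}(\epsilon_2^{-1}N\log N)$.
The implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
By \eqref{mono} and Proposition \ref{prop:half}, $\E\,\Gamma_K\le2N\cdot2^{-K}$.
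By Markov's inequality and the choice of $K$, the hypothesis of Proposition \ref{prop:out} fails with probability at most $1/(2N)$.

Except with probability $1/(2N)$, all $NK$ variables $\xi_v$ are at most $\rho=\eta^{-1}\ln(2N^2K)$.
Then every agent is within distance $\rho$ of its leader, and the event $m_i>2$ depends only on agents within distance $\rho+2$.
By Lemma \ref{lem:mpx}, each component of $\{i:m_i>2\}$ has one leader and thus diameter at most $2\rho$.
A phase therefore takes $\mathcal{O}(\rho)$ rounds.
Finally, $K=\mathcal{O}(\log(N/\kappa))$ and $\rho=\mathcal{O}(\kappa^{-1}\log^3(N/\kappa))$, and the cost of Lemma \ref{lem:init} is smaller.
\end{IEEEproof}

The bound on $\sum_e\|\lambda_e\|$ shows that \eqref{k3} is not met by inflating the multipliers.
On grids and similar networks, the copies can be eliminated altogether.

\begin{corollary}\label{cor:growth}
Suppose also that every ball of radius $R\ge1$ has at most $C_0R^\nu$ agents.
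Then a uniform $\epsilon$-KKT point is found with probability at least $1-1/N$ in $\mathcal{O}(\epsilon^{-\nu-2}\log^{\nu+5}(N/\epsilon))$ rounds.
The constant depends only on $C_0$ and $\nu$.
\end{corollary}
\begin{IEEEproof}
Run Algorithm 1 with $\epsilon_1=\epsilon/2$, $\epsilon_2=\epsilon$ and $\kappa\le s/8$.
Fix an agent $v$, and let $b_i=e^{-sd(i,v)/8}$ and $b_e=\max\{b_i,b_j\}$.
By \eqref{test},
\[
\sum_ib_i\sum_{e\ni i}\langle\lambda_{e,i},A_{ij}\hat x_i\rangle\le3\sum_ib_i.
\]
Since $0\in\Ce$, we have $\langle\lambda_e,z_e\rangle\ge0$, and hence $\langle\lambda_e,r_e(\hat\bx)\rangle\ge(q_e-2\sigma)\|\lambda_e\|$.
Edge $e$ therefore contributes at least
\[
b_e\big(q_e-2\sigma-\tfrac s8-2\kappa\big)\|\lambda_e\|\ge b_e\big(\tfrac s2\|\lambda_e\|-\tfrac2N\big)
\]
to the left side, where \eqref{cold} is used if $q_e<s$.
As $\sum_eb_e\le N\sum_ib_i$, it follows that
\[
\sum_{e\ni v}\|\lambda_e\|\le\frac{10}s\sum_ib_i\le Cs^{-\nu-1}
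\]
for some $C=C(C_0,\nu)$.
Choose $\kappa=\min\{\epsilon^2/2,\,s/8,\,\epsilon s^{\nu+1}/(2C)\}$.
Replacing each copy by $\lambda_e$ then adds at most $\epsilon/2$ in \eqref{k1}.
\end{IEEEproof}

We now turn to Algorithm 2, whose cost depends only logarithmically on the stationarity tolerance.

\begin{theorem}\label{thm:tw}
Let Assumptions \ref{as1} and \ref{as2} hold on a known graph of bounded treewidth.
Algorithm 2 deterministically returns an $(\epsilon_1,\epsilon_2,0)$-KKT point within
\[
\mathcal{O}\Big(\frac1{\epsilon_2}\log\frac N{\epsilon_1\epsilon_2}\Big)
\]
rounds.
The constant depends only on the treewidth.
\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem:tw}, both minimizations take $\mathcal{O}(\omega R)$ rounds, with each component solved up to error $\zeta_0/N$.
This gives the stated count.

(i) \textbf{Near Optimality}.
Take a global minimizer of $\Psi$ and set its blocks outside $S^R$ to zero.
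Every term that changes has weight $e^{-\alpha R}$ and was nonnegative.
By \eqref{normal}, its new unweighted value is at most $1$ for an agent and at most $2/\beta$ for an edge.
So $\Psi$ increases by at most
\[
e^{-\alpha R}(N+N^2/\beta)\le N\tau e^{-\alpha R}\le\zeta/2.
\]
Therefore $\Psi(\bx)\le\Psi(\bx')+\zeta_0\le\min\Psi+\zeta$.

(ii) \textbf{Stationarity}.
No change of $x_i$ alone lowers $\Psi$ by more than $w_i\zeta$.
For $i\in S$ this follows from (i), because $w_i=1$.
For $i\notin S$ it follows from the second minimization, because $\zeta_0\le w_i\zeta$.

As a function of $x_i$, the coupling term of $\Psi$ has gradient $w_ip_i$ at $\bx$.
This gradient is Lipschitz with constant $\sum_{e\ni i}w_i^2/(w_e\beta)\le w_i\tau/2$.
With $h_i=\hat x_i-x_i$, the proximal step satisfies
\[
f_i(\hat x_i)+\langle p_i,h_i\rangle+\tfrac\tau2\|h_i\|^2\le f_i(x_i).
\]
Replacing $x_i$ by $\hat x_i$ thus lowers $\Psi$ by at least $w_i\tau\|h_i\|^2/4$.
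Hence $\tau\|h_i\|\le\sqrt{4\tau\zeta}=\epsilon_1$.
Since $-\tau h_i\in\partial f_i(\hat x_i)+p_i$, condition \eqref{k1} holds with $\lambda_{e,i}=\lambda_e$.

(iii) \textbf{Feasibility}.
One of the ratios $w_i/w_e$ and $w_j/w_e$ equals $1$, and the other is at least $1-\alpha$.
Also $\|h_i\|\le1/\tau\le\alpha/2$.
Therefore
\begin{equation}\label{close}
\|r_e(\hat\bx)-\tilde r_e(\bx)\|\le2\alpha.
\end{equation}
Let $\tilde q_e=\|\tilde r_e(\bx)-z_e\|$.
The vector $\lambda_e$ is a nonnegative multiple of $\tilde r_e(\bx)-z_e$ with norm $(\tilde q_e-2\alpha)_+/\beta$.
In particular $\lambda_e\in\mathcal{N}_{\Ce}(z_e)$ and $\langle\lambda_e,z_e\rangle\ge0$.
By \eqref{close},
\[
\langle\lambda_e,r_e(\hat\bx)\rangle\ge(\tilde q_e-2\alpha)\|\lambda_e\|=(\tilde q_e-2\alpha)_+^2/\beta.
\]
On the other hand, \eqref{test} gives $\sum_e\langle\lambda_e,r_e(\hat\bx)\rangle=\sum_i\langle p_i,\hat x_i\rangle\le3N$.
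Thus $\tilde q_e\le2\alpha+\sqrt{3N\beta}=3\alpha$ on every edge.
With \eqref{close}, this proves \eqref{k2}.
\end{IEEEproof}

\begin{remark}
Starting from \eqref{normal}, Algorithm 2 needs only polynomial work when the treewidth and the local dimensions are fixed, given oracles for $f_i$, $\mathrm{prox}_{f_i}$ and $\Pi_{\Ce}$.
Indeed, exact solutions of its two subproblems satisfy $f_i(x_i)\le B:=2Ne^{\alpha R}$.
Let $t<1$, take $v$ from a $t$-net of the unit ball with $\|v-x_i\|\le t$, and put $y=\mathrm{prox}_{f_i}^{1/t}(v)$.
Then $f_i(y)\le f_i(x_i)+t/2$ and $\|y-v\|^2\le2tB+t^2$.
Each edge term is $2/\beta$-Lipschitz in each block.
So an inverse polynomial $t$ gives error $\zeta_0/N$, and the resulting finite problem is solved by dynamic programming on a tree decomposition.
\end{remark}

\section{Lower Bounds}
The first result applies to all algorithms, including randomized ones that know the graph.

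\begin{theorem}\label{thm:low}
Consider algorithms that succeed with probability greater than $1/2$ on every instance of \eqref{P} that is a linear program with scalar variables on a tree and has $\delta=1/2$.
\begin{enumerate}[label=(\roman*)]
\item Let $D=1$, $\epsilon_1,\epsilon_2\le1/30$, $\kappa\le\epsilon_2$ and $N\ge\epsilon_2^{-2}$.
Finding an $(\epsilon_1,\epsilon_2,\kappa)$-KKT point takes at least $\log_2N/(120\epsilon_2)$ rounds.
\item Let $D$ be unrestricted, $\epsilon\le1/30$ and $N\ge8$.
Finding a uniform $\epsilon$-KKT point takes at least $\sqrt{N/8}$ rounds.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both parts use a rooted tree whose root has domain $[-\frac1{10},\frac1{10}]$.
Some agents are \emph{loaded} and have objective $\frac12-\varsigma x$ on $[-\frac12,\frac12]$, with a common sign $\varsigma=\pm1$.
All other objectives vanish on their domains.
Surplus agents are attached to the root by a path with zero matrices.
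We show that the root must output $\varsigma/10$.
The number of rounds is then at least its distance to the nearest loaded agent, since otherwise its output has the same law for both signs.
By symmetry, assume $\varsigma=1$.

(i) Let $M=\lfloor1/(30\epsilon_2)\rfloor$ and $H=\lfloor\log_2(N/M)\rfloor-1$.
Take a complete binary tree of height $H$ and replace each edge by a path of $M$ edges.
This uses at most $N$ agents.
The constraint between a parent $i$ and its child $j$ is $x_j-\frac23x_i=0$ if $i$ has two children, and $x_j-x_i=0$ otherwise.
All domains except that of the root are $[-\frac12,\frac12]$.
The lowest $M$ agents on each branch are loaded.

We have $\frac23\cdot\frac1{10}+M\epsilon_2\le\frac1{10}$.
So \eqref{k2} and induction from the root give $|x_i|\le\frac1{10}$ for all $i$.
Only the root can therefore have a nonzero normal cone.

Now follow the multiplier copies upward.
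By \eqref{k1}, the copy of an agent on its upper edge equals the weighted sum of its copies on the lower edges, plus $1$ if it is loaded, up to an error of $1/30$.
If the copy of a child is at least $T\in(0,M]$, then by \eqref{k3} the copy of its parent is at least $(1-2\kappa)T\ge T-1/15$.
Passing one agent and one edge thus costs our lower bound at most $1/10$.
Each lowest path delivers at least $0.9M$ to its upper end.
Two paths that deliver $0.9M$ give a weighted sum of at least $1.2M\ge M$, so the next path again delivers at least $0.9M$.
The root receives at least $1.2M>\epsilon_1$, which it can balance only at its upper endpoint $1/10$.

The loaded agents are at distance greater than $(H-1)M$.
Finally, $M\ge1/(60\epsilon_2)$, and $N/M\ge30\sqrt N$ gives $H-1\ge\frac12\log_2N$.

(ii) Let $H$ be the largest integer with $2\cdot4^H\le N$.
Join the root, by a path of $2^H$ edges with constraints $x_j-x_i=0$, to the top of a complete $4$-ary tree of height $H$ with constraints $x_j-\frac12x_i=0$.
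The leaves are loaded, and the other non-root agents have domain $[-N,N]$.

By \eqref{k2}, the top has $|x|\le\frac1{10}+2^H\epsilon$ and each leaf has $|x|\le\frac1{20}+3\epsilon$.
All non-root agents are thus interior to their domains.
The multipliers above the leaves are at least $1-\epsilon$, and a lower bound $T$ at one level gives $2T-\epsilon$ at the next.
The multiplier above the top is therefore at least $2^H(1-2\epsilon)$.
The root receives at least $2^H(1-3\epsilon)>\epsilon$ and must output $1/10$.
Its distance to the leaves exceeds $2^H\ge\sqrt{N/8}$.
\end{IEEEproof}

Part (i) matches Theorem \ref{thm:tw} when $\epsilon_1=\epsilon_2=\epsilon$ and $N\ge\epsilon^{-2}$.
For fixed $\epsilon_1\le1/30$ and $\kappa=\epsilon_1\epsilon_2$, it also matches Theorem \ref{thm:gen} up to logarithmic factors.

\begin{remark}\label{rem:mult}
In part (ii), delete the path, make the top the root, and give all other agents the domain $[-\frac12,\frac12]$.
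Then $D=1$, and the same recursion shows that every uniform $\epsilon$-KKT point has a multiplier of size $\Omega(\sqrt N)$.
A fixed point of PPG-ADMM with perturbation parameter $\beta$ violates edge $e$ by $\beta\|\lambda_e\|$.
It can be feasible to accuracy $\epsilon$ on every edge only if $\beta=\mathcal{O}(\epsilon/\sqrt N)$.
\end{remark}

The last result shows that cheap local steps cannot replace the global minimizations.
A \emph{query} returns the value and gradient of one $f_i^0$ at a point of $X_i$.
A \emph{sweep} is a batch of queries chosen together.
One iteration of PPG-ADMM is one sweep of $N$ queries.

\begin{theorem}\label{thm:fo}
There are absolute constants $L,D,\delta$ such that, for all $N\ge3$ and $n\ge1$, some random instance on a path with $x_i\in\mathbb{R}^{2n}$ satisfies Assumptions \ref{as1} and \ref{as2} and has the following property.
Let $\epsilon=10^{-3}$.
Any algorithm, even a centralized and randomized one, that learns the $f_i^0$ through at most $Q$ queries in at most $N-2$ sweeps finds an $(\epsilon,\epsilon,\epsilon)$-KKT point with probability at most $(Q+1)e^{-n/32}$.
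\end{theorem}
\begin{IEEEproof}
Write $x_i=(x_i^-,x_i^+)$, and let $f_i^1$ be the indicator of $X_i=\{\|x_i^-\|\le2,\ \|x_i^+\|\le1\}$.
The constraints are $x_i^+-x_{i+1}^-=0$.
Draw independent uniform unit vectors $u_1,\dots,u_N\in\mathbb{R}^n$, and put
\[
f_i^0(x_i)=-\chi_i\cdot(1+\langle u_i,x_i^+\rangle),
\]
where $\chi_1=1$ and $\chi_i=(\langle u_{i-1},x_i^-\rangle-\frac12)_+^2$ for $i\ge2$.
These functions are bounded and smooth on $X_i$ with absolute constants, and $\mathbf{0}$ is feasible.

We claim that every $(\epsilon,\epsilon,\epsilon)$-KKT point has $\chi_i\ge1/16$ for all $i$.
Suppose this holds for $i<N$, and let $e=\{i,i+1\}$.
Since $\|x_{i+1}^-\|\le1+\epsilon$, this block is interior.
Its stationarity places $\lambda_{e,i+1}$ within $\epsilon$ of $-tu_i$ for some $t\in[0,2.01]$.
By \eqref{k3}, the two copies differ by at most $5\epsilon$.
Stationarity in $x_i^+$ then gives
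\[
\|\mu x_i^+-(\chi_i+t)u_i\|\le7\epsilon,
\]
where $\mu\ge0$, and $\mu=0$ unless $\|x_i^+\|=1$.
As $\chi_i+t\ge1/16$, the vector $x_i^+$ has unit norm and $\|x_i^+-u_i\|\le2\cdot16\cdot7\epsilon$.
Hence $\langle u_i,x_{i+1}^-\rangle\ge1-225\epsilon\ge3/4$, which proves the claim.
In particular, success requires $\langle u_{N-1},x_N^-\rangle>1/2$.

Now run the algorithm with a modified oracle that, in sweep $k$, answers zero to every query of $f_i^0$ with $i>k$.
The queries of sweep $k$ are then independent of $u_k,\dots,u_N$, and the output is independent of $u_{N-1}$.
A modified answer is wrong only if $\langle u_{i-1},x_i^-\rangle>1/2$ with $i-1\ge k$.
For a vector of norm at most $2$ that is independent of $u_{i-1}$, this has probability at most $e^{-n/32}$ by the spherical cap bound \cite{ball}.
The same bound applies to the output.
The true and modified runs coincide until the first wrong answer, so a union bound finishes the proof.
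\end{IEEEproof}

With $n$ a suitable multiple of $\log N$, PPG-ADMM needs at least $N-1$ iterations on these instances with high probability.
Algorithm 2 solves them in $\mathcal{O}(\log N)$ rounds.

\section{Application: Decentralized Classification}
The experiment of \cite{zhou} places a sigmoid loss and a SCAD regularizer at each agent of a ring.
Suppose that the classifiers are confined to a ball of diameter $D$ around the origin, that the constraints are scaled so that $\|A_{ij}\|\le1$, and that $0\in\Ce$.
The averaged loss lies in $[0,1]$ and the regularizer is minimal at zero, so Assumption \ref{as1} holds with $\bar\bx=\mathbf{0}$ and $\delta=1$.
Assumption \ref{as2} holds with $L$ equal to the smoothness constant of the loss plus the weak convexity constant of SCAD.
A ring has treewidth two.
For fixed $L$ and $D$, Theorem \ref{thm:tw} thus shows that each agent can compute its part of a uniform $\epsilon$-KKT point from the data of its $\mathcal{O}(\epsilon^{-1}\log(N/\epsilon))$ nearest agents.

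\section{Conclusion}
Approximate KKT points of nonconvex partial consensus problems can be computed at every agent from data within a distance polylogarithmic in the network size, without rank conditions or constraint qualifications.
For bounded treewidth the optimal distance is $\Theta(\epsilon^{-1}\log N)$, as it is for linear programs.
Reaching exact agreement this quickly requires a bound on the domains and, in the first-order model, work exponential in the local dimension.
Two questions remain for general networks: whether the multiplier copies can agree exactly, and whether $\epsilon^{-2}$ can be lowered to $\epsilon^{-1}$.

\begin{thebibliography}{20}
\bibitem{zhou} Y. Zhou, X. Shi, L. Guo, J. Cao, and M. Abdel-Aty, ``Perturbed proximal gradient ADMM for nonconvex composite optimization,'' arXiv:2504.12759, 2025.
\bibitem{koppel} A. Koppel, B. M. Sadler, and A. Ribeiro, ``Proximity without consensus in online multiagent optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
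\bibitem{hajinezhad} D. Hajinezhad and M. Hong, ``Perturbed proximal primal--dual algorithm for nonconvex nonsmooth optimization,'' \emph{Math. Program.}, vol. 176, 2019.
\bibitem{shin} S. Shin, M. Anitescu, and V. M. Zavala, ``Exponential decay of sensitivity in graph-structured nonlinear programs,'' \emph{SIAM J. Optim.}, vol. 32, 2022.
\bibitem{na} S. Na, S. Shin, M. Anitescu, and V. M. Zavala, ``On the convergence of overlapping Schwarz decomposition for nonlinear optimal control,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{balliu} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, ``Distributed algorithms for potential problems,'' arXiv:2507.12038.
\bibitem{kong} W. Kong, J. G. Melo, and R. D. C. Monteiro, ``Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
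\bibitem{lin} Q. Lin, R. Ma, and Y. Xu, ``Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization,'' \emph{Comput. Optim. Appl.}, vol. 82, 2022.
\bibitem{rebeschini} P. Rebeschini and S. Tatikonda, ``Locality in network optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 6, 2019.
\bibitem{kuhn} F. Kuhn, T. Moscibroda, and R. Wattenhofer, ``Local computation: Lower and upper bounds,'' \emph{J. ACM}, vol. 63, 2016.
\bibitem{mpx} G. L. Miller, R. Peng, and S. C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. SPAA}, 2013.
\bibitem{allenzhu} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{tseng} P. Tseng and D. P. Bertsekas, ``On the convergence of the exponential multiplier method for convex programming,'' \emph{Math. Program.}, vol. 60, 1993.
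\bibitem{sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. STOC}, 2017.
\bibitem{combes} J. M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Commun. Math. Phys.}, vol. 34, 1973.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{linial} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol. 21, 1992.
\bibitem{liu} C.-H. Liu, ``Assouad--Nagata dimension of minor-closed metrics,'' arXiv:2308.12273.
\bibitem{distel} M. Distel, ``Proper minor-closed classes of graphs have Assouad--Nagata dimension 2,'' arXiv preprint, 2023.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.
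\end{thebibliography}

\end{document}
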